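# Mesh-Independent Recovery of Finite Elements Characterizes the Gaussian Free Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed Gaussian process regression can reproduce the finite element method in its posterior mean. However, the recovery prior used for this purpose is built from the mesh. We determine the priors that work without knowing the mesh. First, we show that a fixed Gaussian process with paths in $H^1$ fails for almost every position of a single vertex, whichever information operator it is conditioned on. We then admit non-Gaussian priors and generalized random fields, conditioned on the load vector. In dimension $d\ge2$, a nonzero prior of this kind recovers the finite element method on all meshes if and only if the bilinear form is symmetric and definite and the prior is a random multiple of its Gaussian free field. Countably many, arbitrarily small perturbations of uniformly refined meshes already force this conclusion. For linear elements we assume only first moments. For higher degrees we assume finite variances and a necessary condition on the boundary. In particular, no such prior exists for convection–diffusion or indefinite Helmholtz problems, and none is supported on square-integrable functions.

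## 1 Introduction

A probabilistic solver for a partial differential equation (PDE) starts from a prior over the solution and conditions it on finitely many consequences of the equation. Such a solver is especially convenient if its posterior mean is the output of a classical method, because existing codes then acquire error bars. Pförtner, Steinwart, Hennig and Wenger (2022) achieve this for methods of weighted residuals (MWR), including the finite element method (FEM).

**A prior that depends on the mesh.** Their *MWR recovery prior* replaces a given kernel $\tilde k$ by
$$k=\mathcal P\tilde k\mathcal P'+(\mathrm{id}-\mathcal P)\tilde k(\mathrm{id}-\mathcal P)',$$
where $\mathcal P$ projects onto the trial space. Moving one vertex of the mesh therefore changes the prior. Yet a prior describes the solution, and it should be fixed before one decides how to discretize. Otherwise, error bars computed on two meshes come from two different models.

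**Questions about mesh-independent recovery.** This suggests two questions.

- **(Q1)** Can one Gaussian process (GP) with paths in the solution space serve all meshes, if the information operator may be adapted freely?
- **(Q2)** Suppose that the information is exact, but the prior may be non-Gaussian or supported on distributions. Which priors serve all meshes, and for which equations?

One example for (Q2) is known. For a symmetric coercive problem, one may take the Green's function as the covariance (Bilionis, 2016; Poot et al., 2023). This prior is the Gaussian free field, whose pointwise variance is infinite for $d\ge2$.

**Contribution.** We answer (Q1) negatively in every dimension (Theorem 1). Our main result answers (Q2) for $d\ge2$: up to a random scalar factor, the known example is the only one (Theorem 2). Gaussianity, independence, invariance and symmetry of the equation are not among the assumptions. The proof rests on rigidity results for maps that preserve the creases of piecewise polynomials (Section 4).

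## 2 Background

### 2.1 Weak Formulation and Finite Elements

Let $\mathbb D\subset\mathbb R^d$ be a bounded, connected, polyhedral Lipschitz domain, and let $\mathbb U=H^1_0(\mathbb D)$. We consider the problem
$$B[u,v]=f[v]\qquad\text{for all }v\in\mathbb U,$$
where $B$ is a bounded bilinear form and $u\mapsto B[u,\cdot]$ is an isomorphism $\mathbb U\to\mathbb U'$. Nothing else is assumed about $B$.

A *mesh* $T$ is a conforming triangulation of $\overline{\mathbb D}$ by closed simplices, called *elements*. Their $(d-1)$-faces are *facets*. The *star* of a vertex is the union of the elements containing it. Fix $p\ge1$, let $\mathbb P_p$ be the polynomials of degree at most $p$, and let $V(T)\subset\mathbb U$ be the Lagrange space of piecewise $\mathbb P_p$ functions. A *finite element solution* is a function $u_T\in V(T)$ with $B[u_T,v]=f[v]$ for all $v\in V(T)$.

Moving an interior vertex $z$ to $z+\xi$ gives a mesh $T(z,\xi)$, provided no element degenerates along the way. We then call $\xi$ *admissible*.

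### 2.2 Uniform Refinement

Fix a mesh $T_0$, whose elements we call *macro elements*, and order its vertices. The order identifies each macro element with $\{1\ge y_1\ge\dots\ge y_d\ge y_0\}$, where $y_0=0$. Cutting along the hyperplanes
$$y_i-y_j\in2^{-n}\mathbb Z,\qquad 0\le i<j\le d,$$
gives the usual nested, conforming, shape-regular refinements $T_n$ (Bey, 2000). Put $V_n=V(T_n)$ and $V_\infty=\bigcup_nV_n$. A point is *dyadic* if it is a vertex of some $T_n$. We use three elementary facts.

- **(M1)** $V_\infty$ is dense in $\mathbb U$, and dyadic points are dense in every face of every $T_n$.
- **(M2)** Let $o$ be a vertex of $T_n$. In a fixed neighborhood of $o$, dilation by $1/2$ about $o$ maps $T_m$ to $T_{m+1}$ for all $m\ge n$.
- **(M3)** Any $v\in V_\infty$ can be made constant near a dyadic point $z\in\mathbb D$ by a perturbation in $V_\infty$ of arbitrarily small norm and support.

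For (M3), reset the Lagrange nodal values on the star of $z$ in $T_m$ to $v(z)$. This perturbation is linear in $v$. Its gradient is bounded uniformly in $m$, and its support has diameter $O(2^{-m})$.

### 2.3 Priors

A *prior* $\mathrm u$ is a bounded linear map $\ell\mapsto\ell[\mathrm u]$ from $\mathbb U'$ to $L_1(\mathrm P)$. By the closed graph theorem, every $\mathbb U$-valued random variable with integrable linear functionals is a prior. Likewise, if a prior has *finite variances*, meaning $\ell[\mathrm u]\in L_2(\mathrm P)$ for all $\ell$, then it is bounded into $L_2(\mathrm P)$.

The random load is $\mathrm f[v]=B[\mathrm u,v]$. It determines the prior, since every $\ell\in\mathbb U'$ has the form $B[\cdot,v]$. For a bounded random variable $Z$, define $\mathbb E[Z\mathrm u]\in\mathbb U$ by $\ell[\mathbb E[Z\mathrm u]]=\mathbb E[Z\,\ell[\mathrm u]]$. Thus
$$B[\mathbb E[Z\mathrm u],w]=\mathbb E[Z\,\mathrm f[w]].\tag{2.1}$$
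With finite variances, $Z\mapsto\mathbb E[Z\mathrm u]$ extends continuously to $L_2(\mathrm P)$.

If $B$ is symmetric and coercive, its *Gaussian free field* is the centered Gaussian prior $\mathrm g$ with
$$\operatorname{Cov}(B[\mathrm g,v],B[\mathrm g,w])=B[v,w].$$
Its covariance operator is the solution operator of the PDE.

## 3 Recovering the Finite Element Method with One Prior

### 3.1 Arbitrary Information Operators

In the framework of Pförtner et al. (2022), the prior $\mathrm u\sim\mathcal{GP}(m,k)$ is a Gaussian random variable in a separable Banach space that embeds continuously in the solution space. Hence $\mathbb E\|\mathrm u\|_{H^1}^2<\infty$ by Fernique's theorem. After observations through a bounded operator $\mathcal L$, with or without Gaussian noise, the posterior mean has the form
$$x\mapsto m(x)+\mathcal L[k(x,\cdot)]^\top w .$$
This equals $\mathbb E[Z\mathrm u]$ for $Z=1+w^\top\mathcal L[\mathrm u-m]$. So every posterior mean, for any trial projection, test functionals and data, lies in
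$$\mathcal M=\{\mathbb E[Z\mathrm u]:Z\in L_2(\mathrm P)\}.$$

**Theorem 1.** *Let $d\ge1$, and let $\mathrm u$ be an $H^1(\mathbb D)$-valued random variable with $\mathbb E\|\mathrm u\|_{H^1}^2<\infty$. Let $z,z'$ be adjacent interior vertices of a mesh $T$. For almost every admissible $\xi$, the piecewise linear hat function of $z'$ on $T(z,\xi)$ does not belong to $\mathcal M$.*

On these meshes, $\mathcal M$ meets the finite element space in a proper subspace. If the stiffness matrix is invertible, the finite element solution for almost every load vector is therefore not a posterior mean. This answers (Q1).

### 3.2 Exact Information

The MWR information operator for a test function $v$ is $u\mapsto B[\mathcal Pu,v]-f[v]$. If it vanishes at the true solution for every $f$, then $B[\mathcal Pu,v]=B[u,v]$ for all $u$. So the exact MWR information on a mesh $T$ is the load vector, that is,
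$$\mathcal F_T=\sigma(\mathrm f[v]:v\in V(T)).$$

**Definition (Recovery).** A prior *recovers FEM on $T$* if there is an $\mathcal F_T$-measurable, $V(T)$-valued random variable $\mathrm u_T$ with
$$\mathbb E[\ell[\mathrm u]\mid\mathcal F_T]=\ell[\mathrm u_T]\qquad\text{for all }\ell\in\mathbb U'.$$

Taking $\ell=B[\cdot,v]$ with $v\in V(T)$ shows that $\mathrm u_T$ is then a finite element solution.

**Definition (Flexible family).** A family of meshes is *flexible* if, for all large $n$, it contains $T_n$ and, for each interior vertex $z$ of $T_n$, the meshes $T_n(z,\xi)$ for $d$ linearly independent admissible vectors $\xi$.

A flexible family may be countable, and the displacements may be as small as one likes.

**Theorem 2.** *Let $d\ge2$, and suppose that no nonzero polynomial in $\mathbb P_p$ vanishes on $\partial\mathbb D$. Let $\mathrm u\ne0$ be a prior, with finite variances if $p\ge2$. The following are equivalent.*

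1. *$\mathrm u$ recovers FEM on every mesh of some flexible family.*
2. *$\mathrm u$ recovers FEM on every mesh.*
3. *One of the forms $\pm B$ is symmetric and coercive, and $\mathrm u$ has the law of $S\mathrm g$. Here $\mathrm g$ is the Gaussian free field of that form, and $S\ge0$ is an integrable random variable independent of $\mathrm g$.*

The condition on $\partial\mathbb D$ says that the boundary is not contained in $p$ hyperplanes, so it is automatic for $p\le d$. It is also necessary. A polynomial that violates it, viewed as a deterministic prior, recovers FEM on every mesh for every $B$.

**Corollary 3.** *Under the assumptions of Theorem 2, suppose that $\mathrm u$ recovers FEM on a flexible family.*

*(a) The operator is not $-\Delta+\beta\cdot\nabla$ with a constant vector $\beta\ne0$. Nor is it $-\Delta-\omega^2$ with $\omega^2$ above the first Dirichlet eigenvalue.*

*(b) The prior is not induced by an $L_2(\mathbb D)$-valued random variable.*

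*(c) Choose the sign so that $B$ is coercive. Let $\ell=B[\cdot,w]$, and let $w_T$ be the $B$-orthogonal projection of $w$ onto $V(T)$. The posterior law of $\ell[\mathrm u]$ is the mixture of*
$$\mathcal N\big(\ell[\mathrm u_T],\;S^2B[w-w_T,w-w_T]\big)$$
*over the posterior of $S$, which depends on the data only through $B[\mathrm u_T,\mathrm u_T]$.*

By (c), the load can rescale all error bars by a common factor, but it cannot change their spatial pattern. Non-Gaussian priors offer no way around this.

**Remark.** Neither the dimension restriction nor the displacements can be omitted. Let $d=p=1$, $\mathbb D=(0,1)$ and $B[u,v]=\int u'v'$. For a Poisson process $N$, the bridge $N_x-xN_1$ recovers FEM on every mesh, because its conditional mean interpolates linearly (see Mansuy and Yor, 2005). Next, let $B$ be symmetric and coercive, and let $(e_k)$ be a $B$-orthonormal basis adapted to $V_0\subset V_1\subset\cdots$. For independent standard normal $\zeta_k$ and any bounded sequence $(\sigma_k)$, the prior $\sum_k\sigma_k\zeta_ke_k$ recovers FEM on every $T_n$.

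### 3.3 Related Work

Diaconis (1988) advocated identifying classical methods as Bayes rules. Bilionis (2016) observed that the Green's function prior yields FEM, and discarded it because of its infinite variance. Poot et al. (2023, 2025) developed this prior into a practical method. They noted that its posterior covariance ignores the load, and they fit a scalar multiplier. Theorem 2 shows that this multiplier is the only freedom available. Owhadi and Scovel (2019) obtain the same field as an optimal strategy in a recovery game. For linear systems, Bartels et al. (2019) recover any projection method with a prior that depends on its trial space. These works construct priors, whereas Theorem 2 is a converse.

Hardin (1982) and Eaton (1986) characterize spherical laws by linearity of regression on arbitrary linear observations. Our hypothesis concerns only complete load vectors on nearly uniform meshes. Closing this gap is the main work, and Appendix A.3 ends with a version of their argument.

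Berestycki, Powell and Ray (2020) and Aru and Powell (2021) characterize the free field of the Laplacian by invariance and a domain Markov property. Aru and Woessner (2024) give a martingale-type characterization. Theorem 2 uses only conditional means, and it allows an arbitrary form $B$.

Several proof ideas are borrowed. Theorem 1 uses the logarithmic growth of triangular truncation (Kwapień and Pełczyński, 1970), and it is akin to obstructions to Hilbert path spaces (Steinwart, 2024). Gaining integrability from regression in two directions, as in Step 3 of Appendix A.4, is an idea of Bryc and Plucińska (1985). Step 5 there derives a form of Stein's identity. Proposition 6 below is reminiscent of the indecomposability of simplicial polytopes (Shephard, 1963).

## 4 Maps That Create No Creases

The *crease set* $\operatorname{cr}(v)$ of $v\in\mathbb U$ consists of the points of $\mathbb D$ that have no neighborhood on which $v$ agrees with an element of $\mathbb P_p$. On a connected open set that avoids $\operatorname{cr}(v)$, the function $v$ is a single polynomial.

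For $v\in V_n$ and an interior facet $F$ of $T_n$, the *jump* $[v]_F\in\mathbb P_p$ is the difference of the polynomials on the two sides of $F$. Within $\mathbb D$, the set $\operatorname{cr}(v)$ is the union of the facets with nonzero jump. Conversely, a function in $\mathbb U$ whose creases lie on facets of $T_n$ belongs to $V_n$.

Recovery enters the proof of Theorem 2 only through the following lemma.

**Lemma 4.** *Let $\mathrm u$ recover FEM on a flexible family. If $v_1,\dots,v_k\in V_\infty$ and $Z$ is a bounded measurable function of $\mathrm f[v_1],\dots,\mathrm f[v_k]$, then*
$$\operatorname{cr}(\mathbb E[Z\mathrm u])\subset\operatorname{cr}(v_1)\cup\dots\cup\operatorname{cr}(v_k).$$

For $d\ge2$, very few maps respect creases in this way.

**Proposition 5 (Linear rigidity).** *Let $d\ge2$, and let $C$ be a possibly empty union of facets of $T_n$. Let $G:\mathbb U\to\mathbb U$ be bounded and linear, with $\operatorname{cr}(Gv)\subset C\cup\operatorname{cr}(v)$ for all $v\in V_\infty$. Then there is $\lambda\in\mathbb R$ such that $\operatorname{cr}(Gv-\lambda v)\subset C$ for all $v\in\mathbb U$.*

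**Proposition 6 (Nonlinear rigidity).** *Let $d\ge2$ and $p=1$. Let $g:\mathbb U\to\mathbb U$ be continuous from the norm topology to the weak topology, with $\operatorname{cr}(g(v))\subset\operatorname{cr}(v)$ for all $v\in V_\infty$. Then $g(v)\in\mathbb Rv$ for all $v\in\mathbb U$.*

The idea behind Proposition 6 is that a tiny hat function, added where two facets meet, performs one step of Euclid's algorithm on their jumps. Hence a map that preserves vanishing jumps also preserves ratios of jumps. In one dimension facets do not meet, and $g(v)'=\tanh(v')-\int_0^1\tanh(v')$ defines a counterexample on $(0,1)$.

## 5 Conclusion

The mesh dependence of the MWR recovery prior cannot be removed within the class of Gaussian processes with paths in $H^1$. With exact information and $d\ge2$, removing it requires a symmetric definite problem and leads to a randomly scaled free field. A mesh-independent prior on functions must therefore produce a posterior mean that differs from the finite element solution on some nearly uniform meshes.

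Two cases remain open. We do not know whether first moments suffice for $p\ge2$. Families generated only by local bisection are also not covered, since they are not flexible.

## Appendix A. Proofs for Section 3

We use the results of Section 4, which are proved independently in Appendix B.

### A.1 Proof of Theorem 1

Since each $T(z,\xi)$ is again a mesh, it suffices to treat $\xi$ near $0$. Let $K$ be an element containing $z$ and $z'$, and let $F$ be its facet opposite $z'$. Let $b,b'$ be the barycentric coordinates of $K$ belonging to $z,z'$, and put $\rho=b'/b$. We have $b>0$ and $\nabla\rho\ne0$ near $z$, and also on a small closed ball $O$ about the barycenter of $F$.

For small $\xi$, the hat function $\phi_\xi$ of $z'$ equals $(b'-\theta b)_+$ on $O$, where $\theta=\rho(z+\xi)$. The bounded operator
$$A:H^1(\mathbb D)\to L_2(O),\qquad Av=|\nabla\rho|^{-2}\,\nabla\rho\cdot\nabla(v/b),$$
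therefore satisfies $A\phi_\xi=1_{\{\rho>\theta\}}$.

For $R>0$, let $\Theta$ be the set of $\theta\in\rho(O)$ such that $1_{\{\rho>\theta\}}=\mathbb E[ZA\mathrm u]$ for some $Z$ with $\|Z\|_{L_2}\le R$. This set is compact, by weak compactness of balls in $L_2(\mathrm P)$. Let $\mu$ be the image under $\rho$ of Lebesgue measure on $O$. It is equivalent to Lebesgue measure on $\rho(O)$, which is a neighborhood of $0$. Since $\xi\mapsto\rho(z+\xi)$ is a submersion, it suffices to show that $\mu(\Theta)=0$ for every $R$.

Suppose that $\mu(\Theta)>0$. As $\mu$ has no atoms, there are $\theta_0>\dots>\theta_n$ in $\Theta$ such that each set
$$Q_j=O\cap\{\theta_j<\rho\le\theta_{j-1}\}$$
has volume at least $\mu(\Theta)/n$. Let $Z_i$ belong to $\theta_i$, and let $Y_j$ be the average of $A\mathrm u$ over $Q_j$. For $1\le i,j\le n$,
$$\mathbb E[Z_iY_j]=1_{\{j\le i\}},\qquad\sum_i\mathbb EZ_i^2\le nR^2,\qquad\sum_j\mathbb EY_j^2\le\frac{n\,\mathbb E\|A\mathrm u\|^2}{\mu(\Theta)}.$$
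Hilbert's inequality states that $|\sum_{i\ne j}s_it_j/(i-j)|\le\pi\|s\|_2\|t\|_2$. Together with the Cauchy–Schwarz inequality, it gives
$$n\log n-n\le\sum_{j<i}\frac1{i-j}=\mathbb E\sum_{i\ne j}\frac{Z_iY_j}{i-j}=O(n),$$
which is false for large $n$. ∎

### A.2 Sufficiency in Theorem 2, and Proof of Corollary 3

Assume statement 3, with $B$ coercive. The variable $B[\mathrm g,w-w_T]$ is centered Gaussian with variance $B[w-w_T,w-w_T]$. It is independent of the pair $(S,(B[\mathrm g,v])_{v\in V(T)})$. Moreover, the finite element solution satisfies $\mathrm f[w_T]=B[\mathrm u_T,w]$. Hence
$$B[\mathrm u,w]=B[\mathrm u_T,w]+S\,B[\mathrm g,w-w_T].$$
This proves statement 2, which trivially implies statement 1. The implication from 1 to 3 is proved in A.3 and A.4.

The same identity gives the mixture in Corollary 3(c). In a $B$-orthonormal basis of $V(T)$, the load vector given $S$ has law $\mathcal N(0,S^2I)$. Its squared length $B[\mathrm u_T,\mathrm u_T]$ is therefore sufficient for $S$.

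Part (a) holds because the two forms are nonsymmetric and indefinite, respectively.

For (b), take the $L_2$-orthonormal eigenfunctions of $B$. Their eigenvalues satisfy $\mu_k=O(k^{2/d})$, by min–max comparison with the Dirichlet Laplacian. The coefficients of $\mathrm u$ have the joint law of $S\zeta_k/\sqrt{\mu_k}$, with independent standard normal $\zeta_k$. For $d\ge2$, their squares have infinite sum almost surely on $\{S>0\}$. ∎

### A.3 Necessity for Linear Elements

Assume statement 1 with $p=1$. For a bounded continuous $h:\mathbb R\to\mathbb R$, put $g(v)=\mathbb E[h(\mathrm f[v])\mathrm u]$. This map is norm-to-weak continuous by dominated convergence. Lemma 4 and Proposition 6 give $g(v)\in\mathbb Rv$. Since $h$ is arbitrary, (2.1) yields
$$B[v,w]=0\quad\Longrightarrow\quad\mathbb E[\mathrm f[w]\mid\mathrm f[v]]=0.\tag{A.1}$$

*Definiteness.* Suppose that $\mathrm f[w]=0$ for some $w\ne0$. If $B[v,w]\ne0$, choose $c$ with $B[v,v-cw]=0$. Then (A.1) gives $\mathrm f[v]=0$. Such $v$ are dense, which contradicts $\mathrm u\ne0$. Thus $N(v)=\mathbb E|\mathrm f[v]|$ is positive for $v\ne0$.

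Now (A.1) with $w=v$ shows that $B[v,v]\ne0$ for $v\ne0$. The sign is constant by connectedness, and we may take it to be positive.

*Symmetry.* By (A.1), for $v\neq0$,
$$\mathbb E[\mathrm f[w]\mid\mathrm f[v]]=\frac{B[v,w]}{B[v,v]}\,\mathrm f[v],\qquad\text{so}\qquad N(w)\ge\frac{B[v,w]}{B[v,v]}\,N(v).$$
Applying this inequality to the pairs $(v,v+\delta)$ and $(v+\delta,v)$ gives
$$\log N(v+\delta)-\log N(v)=\frac{B[v,\delta]}{B[v,v]}+O(\|\delta\|^2).$$
Hence $\log N$ is smooth away from $0$. Given $w,w'$, choose $v\ne0$ with $B[v,w]=B[v,w']=0$. The two mixed derivatives of $\log N$ at $v$ in the directions $w,w'$ are $B[w',w]/B[v,v]$ and $B[w,w']/B[v,v]$. They agree, so $B$ is symmetric. A positive invertible self-adjoint operator is bounded below, so $B$ is coercive.

*The law.* Let $v,w$ be $B$-orthogonal with equal energy, and put $v_t=v\cos t+w\sin t$. By (A.1),
$$\frac{\mathrm d}{\mathrm dt}\mathbb Ee^{i\mathrm f[v_t]}=i\,\mathbb E\big[\mathrm f[\dot v_t]e^{i\mathrm f[v_t]}\big]=0.$$
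So $\mathbb Ee^{i\mathrm f[v]}$ depends only on $B[v,v]$.

By Schoenberg (1938), a continuous, radial, positive definite function on an infinite-dimensional Hilbert space, with value $1$ at $0$, has the form $v\mapsto\mathbb E\exp(-S^2\|v\|^2/2)$ for some $S\ge0$. Hence $\mathrm u$ has the law of $S\mathrm g$. Finally, $\mathbb ES<\infty$ because $N$ is finite. ∎

### A.4 Necessity for Any Degree, with Finite Variances

Assume statement 1. A *cell space* is a space $W=\{v\in V_n:\operatorname{cr}(v)\subset C\}$, for some $n$ and some set $C$. The set $C_W=\bigcup_{v\in W}\operatorname{cr}(v)$ is a union of facets within $\mathbb D$, and
$$W=\{v\in\mathbb U:\operatorname{cr}(v)\subset C_W\}.$$
By the condition on $\partial\mathbb D$, the space $\{0\}$ is a cell space. So is the space of functions in $V_n$ supported in a given closed ball in $\mathbb D$, because the complement of the ball in $\mathbb D$ is connected.

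Fix a dyadic point $x_*\in\mathbb D$. Let $\mathcal G_r$ be the completed $\sigma$-algebra generated by the $\mathrm f[v]$ with $v\in V_\infty$ supported in the closed ball $O_r$ of radius $r$ about $x_*$. Put
$$\mathcal G=\bigcap_{r>0}\mathcal G_r,\qquad\mathcal H_W=\mathcal G\vee\sigma(\mathrm f[v]:v\in W).$$
We show that, conditionally on $\mathcal G$, the prior is a multiple of the free field.

**Step 1: $\mathbb E[Z\mathrm u]\in W$ for all $Z\in L_2(\mathcal H_W)$.** For each $r$, the variable $Z$ is an $L_2$-limit of bounded functions of finitely many $\mathrm f[v]$ with $v\in V_\infty$ and $\operatorname{cr}(v)\subset C_W\cup O_r$. The functions with creases in this set form a closed subspace of $\mathbb U$. Lemma 4 and $r\to0$ therefore give
$$\operatorname{cr}(\mathbb E[Z\mathrm u])\subset C_W\cup\{x_*\}.$$
Crease sets have no isolated points, because punctured balls are connected. The claim follows.

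**Step 2: conditional covariances.** For a bounded $\mathcal H_W$-measurable $H$, put $G_Hv=\mathbb E[H\mathrm f[v]\mathrm u]$. Step 1, applied to the cell space of $C_W\cup\operatorname{cr}(v)$, shows that Proposition 5 applies to $G_H$. Thus there is a scalar $\lambda_H$ with
$$\operatorname{ran}(G_H-\lambda_H\,\mathrm{id})\subset W.\tag{A.2}$$
For $W=\{0\}$ and $H=1$, this says that $\mathbb E[\mathrm f[v]\mathrm f[w]]=\lambda_1B[v,w]$. Here $\lambda_1\ne0$, since $\mathrm u\ne0$. So $\lambda_1B$ is symmetric, nonnegative and invertible, and hence coercive.

After changing the sign of $B$ and rescaling $\mathrm u$, we may assume that $\lambda_1=1$. From now on, orthogonality and the norm $\|\cdot\|$ refer to $B$. By (2.1) and (A.2),
$$\mathbb E[1_A\mathrm f[w]^2]=\lambda_{1_A}\|w\|^2\qquad\text{for }A\in\mathcal H_W,\ w\perp W.\tag{A.3}$$

**Step 3: uniform integrability of small bumps.** Fix a dyadic point $o\in\mathbb D$ and $R>0$. Let $W_m$ consist of the functions in $V_m$ supported in the closed ball of radius $R2^{-m}$ about $o$. We claim that, for some $m_0$, the family
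$$\{\mathrm f[e]^2:e\in W_m,\ \|e\|=1,\ m\ge m_0\}$$
is uniformly integrable.

Take $m_0$ so large that $o$ is a vertex of $T_{m_0}$ and that the closed ball $O$ of radius $2R2^{-m_0}$ about $o$ lies in $\mathbb D$ and in the neighborhood from (M2). Pick a dyadic point in the relative interior of each facet of $T_{m_0}$ that lies in $C_{W_{m_0}}$. Let $W'_{m_0}$ be the cell space of functions in $V_j$ that are supported in $O$ and have no crease at these points. Then $W_{m_0}\cap W'_{m_0}=\{0\}$. By (M3), for large $j$ the space $W'_{m_0}$ approximates the unit ball of $W_{m_0}$ as closely as we wish.

Let $W'_m$ be the dilate of $W'_{m_0}$ by the factor $2^{m_0-m}$ about $o$. By (M2), it is a cell space, and $W_m$ is the same dilate of $W_{m_0}$. Dilation multiplies all Dirichlet norms by one constant, and $\|\cdot\|$ is equivalent to the Dirichlet norm. Let $\Pi,\Pi'$ be the orthogonal projections onto $W_m,W'_m$. For a fixed large $j$, there is therefore $\kappa<1$ such that
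$$\tfrac34\|w\|^2\le\|\Pi'w\|^2\le\kappa\|w\|^2\qquad\text{for all }w\in W_m,\ m\ge m_0.$$
So the self-adjoint operator $\Lambda=\Pi\Pi'$ on $W_m$ has spectrum in $[3/4,\kappa]$. For a unit vector $e\in W_m$, set
$$e'=\Pi'\Lambda^{-1}e,\qquad r'=(\mathrm{id}-\Pi')(\mathrm{id}-\Lambda)^{-1}e,\qquad r=e-r'.$$
These vectors are uniformly bounded, and they satisfy
$$e'\in W'_m,\qquad e-e'\perp W_m,\qquad r\perp W_m,\qquad r'\perp W'_m.$$

The events $A=\{|\mathrm f[e]|>t\}\in\mathcal H_{W_m}$ and $A'=\{|\mathrm f[e']|>t/2\}\in\mathcal H_{W'_m}$ have probability $O(t^{-2})$. On $A\setminus A'$ we have $|\mathrm f[e]|\le2|\mathrm f[e-e']|$. On $A\cap A'$ we use $e=r+r'$. Hence
$$1_A\mathrm f[e]^2\le4\cdot1_A\mathrm f[e-e']^2+2\cdot1_A\mathrm f[r]^2+2\cdot1_{A'}\mathrm f[r']^2.$$

Fix orthonormal vectors $w_1,\dots,w_N$, with $N$ larger than the dimensions of $W_m$ and $W'_m$, which do not depend on $m$. Their span contains a unit vector orthogonal to $W_m$, and one orthogonal to $W'_m$. By (A.3),
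$$\mathbb E[1_A\mathrm f[e]^2]\le\mathrm{const}\cdot\mathbb E\Big[(1_A+1_{A'})\sum_{i\le N}\mathrm f[w_i]^2\Big].$$
The sum is a fixed integrable variable. So the right-hand side tends to zero as $t\to\infty$, uniformly in $e$ and $m$.

**Step 4: the random scale.** Apply Step 3 with $o=x_*$ and large $R$, and choose unit vectors $e_m\in W_m$. By the Dunford–Pettis theorem, a subsequence of $\mathrm f[e_m]^2$ converges weakly in $L_1$ to some $\Sigma\ge0$. This limit is $\mathcal G_r$-measurable for every $r$, and hence $\mathcal G$-measurable.

The $e_m$ tend weakly to zero, and the operator in (A.2) has finite rank. Therefore, for every cell space $W$ and every bounded $\mathcal H_W$-measurable $H$,
$$\lambda_H=\lim_mB[G_He_m,e_m]=\mathbb E[H\Sigma].\tag{A.4}$$
Both (A.2) and (A.4) extend by linearity to complex $H$.

**Step 5: a Stein identity.** Fix $n$, and choose a dyadic point $o_F$ in the relative interior of each interior facet $F$ of $T_n$. Define
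$$X_k=\{v\in V_n:[v]_F(x)=O(|x-o_F|^k)\text{ as }x\to o_F,\text{ for all }F\}.$$
Then $V_n=X_1\supset\dots\supset X_{p+1}=\{0\}$. Let $v\in X_k$ with $k\le p$, and let $H$ be bounded and $\mathcal G$-measurable. Put
$$g(w)=\mathbb E[He^{i\mathrm f[w]}\mathrm u],\qquad\lambda=\mathbb E[H\Sigma e^{i\mathrm f[v]}],\qquad r=g(v)-i\lambda v.$$
We claim that the real and imaginary parts of $r$ lie in $X_{k+1}$. They lie in $V_n$ by Step 1.

Fix a facet $F$ with adjacent elements $K,K'$, and write $[v]_F=v|_{K'}-v|_K$. Choose a facet of a finer mesh that lies in $F$ and has the vertex $o_F$. By (M2), its dilates are facets $F_m$ of $T_m$, with adjacent elements $K_m\subset K$ and $K'_m\subset K'$.

Let $b_m\in V_m$ have the nodal values of $-[v]_F$ on $K'_m$, and nodal values zero elsewhere. Since $[v]_F$ vanishes on $F$, the function $b_m$ vanishes on $K_m$. So $v+b_m$ has no jump across $F_m$. By Step 1, $g(v+b_m)$ is piecewise polynomial on $T_m$ and has no jump across $F_m$ either. With $h=2^{-m}$, scaling gives
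$$\|b_m\|=O(h^{k-1+d/2}).$$

We have $|e^{it}-1-it|\le\min(t^2,2|t|)$. Moreover, $b_m\in W_m$ for $o=o_F$ and a fixed $R$, and $\|b_m\|\to0$. Step 3 therefore yields
$$\big\|e^{i\mathrm f[b_m]}-1-i\mathrm f[b_m]\big\|_{L_2}=o(\|b_m\|).$$
Since the supports of the $b_m$ shrink to a point, (A.2) and (A.4) give $G_{He^{i\mathrm f[v]}}b_m=\lambda b_m+o(\|b_m\|)$. Consequently,
$$s_m:=g(v+b_m)-i\lambda(v+b_m)-r\qquad\text{satisfies}\qquad\|s_m\|=o(h^{k-1+d/2}).$$

The jump of $s_m$ across $F_m$ is $-[r]_F$. The pairs $(K_m,K'_m)$ are dilates of one pair, so equivalence of norms on polynomials gives
$$\|\nabla[r]_F\|_{L_2(K'_m)}\le\mathrm{const}\cdot\|s_m\|=o(h^{k-1+d/2}).$$
The polynomial $[r]_F$ vanishes at $o_F$. If its lowest nonzero Taylor term there has degree $j$, the left-hand side has exact order $h^{j-1+d/2}$. Thus $j>k$, which proves the claim.

By (2.1), the claim implies that
$$\mathbb E\big[He^{i\mathrm f[v]}\big(\mathrm f[w]-i\Sigma B[v,w]\big)\big]=0\qquad\text{for }v\in X_k,\ w\perp X_{k+1}.\tag{A.5}$$

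**Step 6: integration.** Let $v'\in X_{k+1}$, and let $w\in X_k$ be orthogonal to $X_{k+1}$. Let $A\in\mathcal G$ be an event on which $\Sigma$ is bounded. By (A.5), the function
$$t\mapsto\mathbb E\big[1_A\,e^{t^2\Sigma\|w\|^2/2}\,e^{i\mathrm f[v'+tw]}\big]$$
has derivative zero. Hence
$$\mathbb E[e^{i\mathrm f[v'+w]}\mid\mathcal G]=e^{-\Sigma\|w\|^2/2}\,\mathbb E[e^{i\mathrm f[v']}\mid\mathcal G].$$
Iterating over $k=1,\dots,p$ gives $\mathbb E[e^{i\mathrm f[v]}\mid\mathcal G]=e^{-\Sigma\|v\|^2/2}$ for $v\in V_n$. By density, this holds for all $v\in\mathbb U$. Statement 3 follows with $S=\sqrt\Sigma$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4

Put $\gamma=\mathbb E[Z\mathrm u]$. If $T$ belongs to the family and all $v_i$ lie in $V(T)$, then $\gamma=\mathbb E[Z\mathrm u_T]\in V(T)$. In particular, $\gamma$ and all $v_i$ lie in $V_n$ for some large $n$. Let $F=K\cap K'$ be an interior facet of $T_n$ with $[v_i]_F=0$ for all $i$. We must show that $[\gamma]_F=0$.

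Choose $m\ge n$ and a vertex $z$ of $T_m$ in the relative interior of $F$. The family contains a mesh $T=T_m(z,\xi)$ with $\xi$ not parallel to $F$. The star of $z$ lies in $K\cup K'$, where every $v_i$ is a polynomial. So all $v_i$ lie in $V(T)$, and hence so does $\gamma$.

Say that $z+\xi$ lies strictly on the side of $K$. The elements of $T$ containing $z+\xi$ cover a neighborhood of $z$. One of them therefore overlaps the interiors of both $K$ and $K'$. As $\gamma$ is a polynomial on that element, $[\gamma]_F=0$. ∎

### B.2 Proof of Proposition 5

Fix $K\in T_n$, with interior $K^\circ$. We first consider $v\in V_\infty$ with compact support in $K^\circ$.

*Locality.* The set $K^\circ\setminus\operatorname{conv}(\operatorname{supp}v)$ is connected, so $Gv$ equals a single polynomial $q_v$ on it. Put $G_0v=Gv-q_v$ on $K^\circ$. The map $G_0$ is linear, and $G_0v$ vanishes outside the convex hull of $\operatorname{supp}v$. Expanding $v$ in a sufficiently fine Lagrange basis shows that $G_0v$ vanishes near every point near which $v$ vanishes.

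Consequently, if $v$ equals $q\in\mathbb P_p$ near $x\in K^\circ$, then $G_0v$ equals near $x$ a polynomial $\Gamma_xq$ that depends only on $q$ and $x$. Every $q$ occurs in this way, since one can cut off nodal values on a fine mesh. The linear map $\Gamma_x:\mathbb P_p\to\mathbb P_p$ is locally constant in $x$, so it is a fixed map $\Gamma$.

*The map $\Gamma$ is scalar.* Let $z\in K^\circ$ be dyadic, and center the coordinates $y_1,\dots,y_d$ at $z$. For $r\in\mathbb P_{p-1}$, some $v$ as above equals $(y_i)_+r$ near $z$. The continuous function $G_0v$ then equals $\Gamma(y_ir)$ on one side of $\{y_i=0\}$ and zero on the other. Thus $\Gamma(y_ir)(z)=0$.

Every polynomial $q-q(z)$ is a sum of such products. Hence $(\Gamma q)(z)=q(z)(\Gamma1)(z)$, and by density $\Gamma q=q\,\Gamma1$. Taking $q$ of degree $p$ shows that $\Gamma1$ is a constant $\lambda_K$. So $G_0v=\lambda_Kv$.

*Gluing.* Now let $v\in V_\infty$ be arbitrary, and let $x\in K^\circ$. Split $v$ into a function with compact support in $K^\circ$ and a function vanishing near $x$. This shows that $Gv-\lambda_Kv$ has no crease at $x$. So it is a polynomial on $K$.

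If $K$ and $K'$ share a facet, then $(\lambda_K-\lambda_{K'})v$ is a polynomial on that facet for every $v\in V_\infty$. As $d\ge2$, some fine hat function has a nonpolynomial trace there. Hence all $\lambda_K$ equal one number $\lambda$. By continuity, $G-\lambda\,\mathrm{id}$ maps $\mathbb U$ into $V_n$.

Finally, let $F$ be an interior facet of $T_n$ not contained in $C$, and let $z$ be a dyadic point in its relative interior. The continuous linear map $v\mapsto[Gv-\lambda v]_F$ vanishes on all $v\in V_\infty$ that are constant near $z$. These functions are dense by (M1) and (M3). ∎

### B.3 Proof of Proposition 6

The map $g$ sends $V_n$ continuously into $V_n$. Fix a macro element $M$ with its coordinates $y$. Consider a facet $F\subset\{y_i-y_j=c\}$ of $T_n$ inside $M^\circ$, and let $v\in V_n$. Define $J_F(v)\in\mathbb R$ by requiring that
$$v=\text{affine}+J_F(v)\,(y_i-y_j-c)_+$$
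near the relative interior of $F$. This number is unchanged under refinement, and under reversing the sign of $y_i-y_j-c$.

Each element of $T_n$ in $M$ is given by a cyclic chain of inequalities
$$y_{\pi_0}-c_0\ge y_{\pi_1}-c_1\ge\dots\ge y_{\pi_d}-c_d\ge y_{\pi_0}-c_0-2^{-n},$$
where $\pi$ permutes $0,\dots,d$. Call two of its facets *consecutive* if their inequalities are neighbors in this cycle. The main step is the following claim.

**Claim.** *If $F,F'$ are consecutive facets of an element $K\subset M^\circ$ of $T_n$, then for all $v\in V_n$,*
$$J_{F'}(v)\,J_F(g(v))=J_F(v)\,J_{F'}(g(v)).\tag{B.1}$$

Functions with rational nodal values have rational jumps. By continuity, we may therefore assume that
$$(J_F(v),J_{F'}(v))=c\,(\alpha,\beta),\qquad c\ne0,\quad\alpha,\beta\in\mathbb Z.$$
We use induction on $|\alpha|+|\beta|$, simultaneously for all $n,K,F,F',v$. If $\alpha\beta=0$, then (B.1) follows from the hypothesis on creases. Otherwise we may assume that $0<|\alpha|\le|\beta|$. Put $\sigma=\operatorname{sign}(\alpha\beta)$.

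**Step 1: two hat functions.** Choose a dyadic point $o$ in the relative interior of $F\cap F'$. For $d=2$, this is the common vertex. Center the coordinates at $o$, and multiply them by $2^m$ for large $m$. Near $o$, the mesh $T_m$ is then cut out by $y_i-y_j\in\mathbb Z$.

This arrangement is invariant under permutations of the indices $0,\dots,d$ and under $y\mapsto-y$. Only differences of coordinates matter. So we may assume that $y_0=0$ and that, near $o$,
$$K=\{y_1\ge y_2\ge0\},\qquad F\subset\{y_2=0\},\qquad F'\subset\{y_1=y_2\}.$$
Define multiples of two hat functions of $T_m$ by
$$\psi_{1}(y)=2^{-m}\Big(1-\max_{0\le i\le d}y_i+\min_{0\le i\le d}y_i\Big)_+,\qquad\psi_{-1}(y)=\psi_1(y_1-1,y_2,\dots,y_d).$$
Both supports are convex and contain $o$. Both functions tend to zero in $\mathbb U$ as $m\to\infty$.

Fix $s=(s_3,\dots,s_d)$ with $\frac12>s_3>\dots>s_d>0$, and consider the points
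$$P=(1,\tfrac12,s),\qquad P'=(\tfrac12,\tfrac12,s),\qquad P_{1}=(\tfrac12,0,s),\qquad P_{-1}=(\tfrac32,0,s).$$
Each lies in the relative interior of a facet of $T_m$. We have $P\in K^\circ$, $P'\in F'$ and $P_{\pm1}\in F$. The facets through $P$ and $P'$ are consecutive facets of the element $\{1\ge y_1\ge\dots\ge y_d\ge0\}\subset K$. The formula for $\psi_1$ gives the following values of $J$.

| function | at $P$ | at $P'$ | at $P_\sigma$ |
|---|---|---|---|
| $v$ | $0$ | $c\beta$ | $c\alpha$ |
| $\psi_\sigma$ | $\sigma$ | $-\sigma$ | $-1$ |
| $w_m:=v+c\alpha\psi_\sigma$ | $c\sigma\alpha$ | $c(\beta-\sigma\alpha)$ | $0$ |

**Step 2: the form of $g(w_m)$.** We show that
$$g(w_m)=\gamma_m+\tau_m\psi_\sigma,\qquad\gamma_m\in V_n,\quad\tau_m\in\mathbb R,\quad\gamma_m\to g(v).\tag{B.2}$$
Let $O$ be a closed ball about $o$ that meets only those faces of $T_n$ which contain $o$. For large $m$, the set $Q=\operatorname{supp}\psi_\sigma$ lies in its interior.

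For every $L\in T_n$, the set $L^\circ\setminus Q$ is connected. This is clear if $o\notin L$. If $o\in L$, then $L$ agrees in $O$ with a convex cone with apex $o$. Since $Q$ is convex and contains $o$, every point of $L^\circ\setminus Q$ can be moved radially within $L^\circ\setminus Q$ to the connected set $L^\circ\cap\partial O$.

Hence $g(w_m)$ is affine on each $L^\circ\setminus Q$. Every facet of $T_n$ has a nonempty relatively open part outside $O$. So these affine functions agree on shared facets and vanish on boundary facets. They define $\gamma_m\in V_n$.

The function $g(w_m)-\gamma_m\in V_m$ vanishes outside $Q$, whose interior contains just one vertex of $T_m$. So it is a multiple of $\psi_\sigma$. Finally, $g(w_m)\to g(v)$ weakly, and restriction to $\mathbb D\setminus O$ is injective on the finite-dimensional space $V_n$. Therefore $\gamma_m\to g(v)$.

**Step 3: the inductive step.** Since $w_m$ has no crease at $P_\sigma$, neither has $g(w_m)$. By (B.2) and the table, $\tau_m=J_F(\gamma_m)$.

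Next, $|\sigma\alpha|+|\beta-\sigma\alpha|=|\beta|<|\alpha|+|\beta|$. So the induction hypothesis applies to $w_m$ and the facets through $P$ and $P'$. It gives
$$(\beta-\sigma\alpha)\,\sigma\tau_m=\sigma\alpha\,\big(J_{F'}(\gamma_m)-\sigma\tau_m\big).$$
This simplifies to $\beta J_F(\gamma_m)=\alpha J_{F'}(\gamma_m)$. Letting $m\to\infty$ proves the claim.

**Step 4: one macro element.** Let $U$ be open and convex, with closure in $M^\circ$. For large $n$, all elements of $T_n$ meeting $U$ lie in $M^\circ$, and they are connected through facets. For $v$ in a dense subset of $V_n$, we have $J_F(v)\ne0$ on all their facets. By the claim, the ratios $J_F(g(v))/J_F(v)$ then coincide. So $v$ and $g(v)$ are linearly dependent modulo affine functions on $U$.

This is a closed condition, so it holds for all $v\in V_n$, and hence for all $v\in V_\infty$. Now exhaust $M^\circ$ by such sets $U$. If $v\in V_\infty$ is not affine on $M$, we obtain
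$$g(v)=\lambda_Mv+q_M\quad\text{on }M,$$
with $\lambda_M\in\mathbb R$ and $q_M$ affine.

**Step 5: the whole domain.** Consider $v\in V_\infty$ with two properties. It is not affine on any macro element. On each interior facet of $T_0$, there are two relative interior points near which $v$ is constant, with two different values. Such functions are dense in $\mathbb U$, by (M1), (M3) and the addition of small hat functions.

Suppose that $v$ equals a constant $a$ near a relative interior point of a facet $M\cap M'$. Then $g(v)$ has no crease there, so
$$\lambda_Ma+q_M=\lambda_{M'}a+q_{M'}$$
as affine functions. Two different values of $a$ force $\lambda_M=\lambda_{M'}$ and $q_M=q_{M'}$. Thus $g(v)-\lambda v$ is affine on $\mathbb D$ for a single $\lambda$. It vanishes on the boundary, so $g(v)=\lambda v$.

For an arbitrary $v\ne0$, take such functions $v_k\to v$, with $g(v_k)=\lambda_kv_k$. Taking the inner product with $v$ shows that $\lambda_k$ converges. Hence $g(v)\in\mathbb Rv$. Finally, $g(0)$ has no creases, so $g(0)=0$. ∎

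## References

- J. Aru and E. Powell (2021). A characterisation of the continuum Gaussian free field in $d\ge2$ dimensions. arXiv:2103.07273.
- J. Aru and G. Woessner (2024). A martingale-type characterisation of the Gaussian free field and fractional Gaussian free fields. arXiv:2407.16261.
- S. Bartels, J. Cockayne, I. Ipsen and P. Hennig (2019). Probabilistic linear solvers: a unifying view. *Statistics and Computing* 29.
- N. Berestycki, E. Powell and G. Ray (2020). A characterisation of the Gaussian free field. *Probability Theory and Related Fields* 176.
- J. Bey (2000). Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes. *Numerische Mathematik* 85.
- I. Bilionis (2016). Probabilistic solvers for partial differential equations. arXiv:1607.03526.
- W. Bryc and A. Plucińska (1985). A characterization of infinite Gaussian sequences by conditional moments. *Sankhyā A* 47.
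- P. Diaconis (1988). Bayesian numerical analysis. In *Statistical Decision Theory and Related Topics IV*. Springer.
- M. Eaton (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis* 20.
- C. Hardin (1982). On the linearity of regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 61.
- S. Kwapień and A. Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34.
- R. Mansuy and M. Yor (2005). Harnesses, Lévy bridges and Monsieur Jourdain. *Stochastic Processes and their Applications* 115.
- H. Owhadi and C. Scovel (2019). *Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization*. Cambridge University Press.
- M. Pförtner, I. Steinwart, P. Hennig and J. Wenger (2022). Physics-informed Gaussian process regression generalizes linear PDE solvers. arXiv:2212.12474.
- A. Poot, P. Kerfriden, I. Rocha and F. van der Meer (2023). A Bayesian approach to modeling finite element discretization error. arXiv:2306.05993.
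- A. Poot, I. Rocha, P. Kerfriden and F. van der Meer (2025). The Bayesian finite element method in inverse problems: a critical comparison between probabilistic models for discretization error. arXiv:2506.02815.
- I. Schoenberg (1938). Metric spaces and completely monotone functions. *Annals of Mathematics* 39.
- G. Shephard (1963). Decomposable convex polyhedra. *Mathematika* 10.
- I. Steinwart (2024). When does a Gaussian process have its paths in a reproducing kernel Hilbert space? Preprint.
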